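# A Sharp Growth Threshold for the Random Walk Metropolis Algorithm Out of Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Random Walk Metropolis (RWM) algorithm for $N$-dimensional approximations of a measure $\pi\propto e^{-\Psi}\mathcal N(0,\mathcal C)$ on a Hilbert space. The eigenvalues of $\mathcal C$ are of order $j^{-2\kappa}$, the potential $\Psi\ge0$ is defined on a Sobolev-like space $\mathcal H^s$ with $0\le s<\kappa-1/2$, and the proposal covariance is a multiple of $\mathcal C$. Kuntz, Ottobre and Stuart derived a diffusion limit out of stationarity when the derivative $D\Psi$ is globally Lipschitz, and inferred that the cost is $O(N)$. We determine how fast $D\Psi$ may grow. The critical exponent is $q_*=1+2(\kappa-s)$.

Suppose that $D\Psi$ is Lipschitz on bounded sets and grows at most like $\|x\|_s^{q_*}$. Then the diffusion limit holds from every initial state whose normalised Cameron–Martin energy has a finite limit, and $O(N)$ steps give any fixed accuracy in the weak topology.

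Conversely, we construct a smooth $\Psi$ of quadratic size whose derivative exceeds this growth only by a power of a logarithm. Started at the mode of this target, RWM stays away from the bulk of $\pi$ for $\exp(N/(\log N)^{31})$ steps with probability close to one, however the step size is chosen or adapted. The limiting equation explodes with probability close to one. For the same target, a start drawn from $\mathcal N(0,\mathcal C)$ has cost $O(N)$.

*MSC:* Primary 60J22; secondary 60H10, 65C05.

*Keywords:* Random Walk Metropolis, diffusion limit, transient phase, lower bound, explosion.

## 1. Introduction

### 1.1. Setting and Main Result

Diffusion limits are a standard way to find how the cost of a Metropolis algorithm depends on the dimension. They are usually proved under growth conditions on the target which are regarded as a convenience. We show that out of stationarity such a condition is necessary, and we find the optimal exponent.

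Let $\mathcal H$ be a separable Hilbert space with orthonormal basis $\{\phi_j\}$. Let $\mathcal C\phi_j=\lambda_j^2\phi_j$ with $\lambda_j\asymp j^{-\kappa}$, and fix $0\le s<\kappa-1/2$. Write $x^j=\langle x,\phi_j\rangle$, and let $\mathcal H^s$ be the space with norm $\|x\|_s^2=\sum_jj^{2s}|x^j|^2$. The target measure is
$$
\frac{d\pi}{d\pi_0}\propto e^{-\Psi},\qquad \pi_0=\mathcal N(0,\mathcal C),\qquad \Psi:\mathcal H^s\to[0,\infty).
$$
Let $\mathcal P^N$ be the projection onto the first $N$ modes, let $\mathcal C_N=\mathcal P^N\mathcal C\mathcal P^N$, and let $\pi^N\propto e^{-\Psi}\mathcal N(0,\mathcal C_N)$. The RWM chain $\{x_k^N\}$ for $\pi^N$ starts from $\mathcal P^Nx_0$ and proposes increments with law $\mathcal N(0,\delta\,\mathcal C_N)$. We denote by $x^{(N)}$ the piecewise linear process with $x^{(N)}(k/N)=x_k^N$.

Kuntz, Ottobre and Stuart [11] take $\delta=2\ell^2/N$ and an initial state for which
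$$
S_0=\lim_{N\to\infty}\frac1N\sum_{j\le N}\frac{|x_0^j|^2}{\lambda_j^2}\quad\text{exists and is finite.}\tag{1.1}
$$
Their potential has bounded second derivative. Under further conditions on $\Psi$ and $x_0$, they prove that $x^{(N)}$ converges to the solution of
$$
dx=-\big(x+\mathcal C\,D\Psi(x)\big)D_\ell(S)\,dt+\sqrt{\Gamma_\ell(S)}\,dW,\qquad \dot S=A_\ell(S),\tag{1.2}
$$
started at $(x_0,S_0)$. Here $W$ is a $\mathcal C$-Brownian motion. With $Z\sim\mathcal N(\ell^2,2\ell^2S)$, the coefficients are
$$
D_\ell(S)=2\ell^2\,\mathbb Ew(Z),\qquad \Gamma_\ell(S)=2\ell^2\,\mathbb E\alpha(Z),\qquad A_\ell(S)=2\,\mathbb E[Z\alpha(Z)]=\Gamma_\ell(S)-2SD_\ell(S),\tag{1.3}
$$
where $\alpha(z)=1\wedge e^{-z}$ and $w(z)=e^{-z}\mathbf 1_{z>0}$. Their conclusion that the cost is $O(N)$ also uses the convergence of the law of $x(t)$ to $\pi$, which they assume [11, Remark 1.1].

We measure the growth of the potential by the condition
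$$
\|D\Psi(x)\|_{-s}\lesssim\big(1+\|x\|_s^2+\Psi(x)\big)^{q/2}.\tag{$G_q$}
$$
The potentials of [11] satisfy $(G_1)$. Set
$$
q_*=1+2(\kappa-s).
$$
The following summarises Theorems 5.1 and 5.2.

**Main Result.** *Consider potentials $\Psi\ge0$ whose derivative is Lipschitz on bounded sets.*

1. *Let $\delta=2\ell^2/N$. If $(G_{q_*})$ and (1.1) hold, then (1.2) has a global solution, $x^{(N)}$ converges weakly to it, and the law of $x(t)$ converges weakly to $\pi$. If $x_0$ is drawn from $\pi_0$, the same holds under $(G_q)$ for any finite $q$.*

2. *For every $\varepsilon>0$ there is a smooth $\Psi$, satisfying $(G_q)$ for all $q>q_*$, with the following property. Start RWM at $x_0=0$, which is the mode of every $\pi^N$, and use any step sizes, possibly adaptive. For large $N$, with probability at least $1-\varepsilon$, the chain spends its first $\exp(N/(\log N)^{31})$ steps at distance at least one from a fixed half-space of $\pi$-measure at least $1-\varepsilon$.*

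**Remark 1.1.**

- The target in part 2 is a single measure on $\mathcal H^s$, independent of $N$. On this target a draw from the prior leads to linear cost, while the maximum a posteriori estimator leads to almost exponential cost. No scaling of the proposal variance repairs this.
- The example meets all of [11, Assumptions 3.1] except the bounds on the derivatives. It can also be arranged for an initial state that meets all the conditions of [11].
- Part 1 includes the endpoint $q=q_*$ and needs no convexity or dissipativity. It proves the long-time convergence assumed in [11]. It also removes the conditions on $x_0$ imposed there in addition to (1.1).
- The example is artificial, and we construct it only for $S_0\le1/8$. We do not determine the critical power of the logarithm at $q=q_*$.

### 1.2. Relation to the Literature

The diffusion limit of RWM was found by Roberts, Gelman and Gilks [16] for product targets in stationarity. The transient phase was treated in [4] for Gaussian targets and in [10] for general products. Targets of the present form were studied in stationarity in [13] and out of stationarity in [11]. All these works obtain the time scale $N$. The analysis of the Langevin proposal in [12] assumes that $D\Psi$ is bounded, and asks whether that assumption is necessary. We answer the corresponding question for RWM.

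Non-asymptotic mixing bounds for RWM are obtained in [1] from isoperimetry and a uniform lower bound on the acceptance rate; see [14] for steep potentials. Part 1 of our result assumes neither property, and gives only weak convergence.

The closest lower bound is due to Bandeira, Maillard, Nickl and Wang [3]. They prove exponential hitting times for local algorithms on unimodal posteriors with Gaussian priors. Their likelihood changes with the dimension, their step sizes are restricted, and a bad initial state is shown to exist by a bottleneck argument. Our target is fixed, the initial state is the global mode, and the step sizes are arbitrary. The chain does not start in the trap. It is carried there by its own relaxation.

For the preconditioned Langevin equation, Hairer, Stuart and Voss [7] prove global existence under a dissipativity condition. In finite dimensions, Fournier and Tardif [6] show that a Langevin equation with a smooth nonnegative potential and a smoothly varying temperature never explodes. The threshold $q_*$ is therefore an infinite-dimensional effect. We know of no earlier result that identifies it.

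Several of our tools are borrowed. The $L^2$ estimate relative to a moving Gibbs measure comes from simulated annealing [9], and it is combined with localisation in [6]. We also use a weak Poincaré inequality in the sense of [17], drift arguments in the manner of [8], and the continuous mapping scheme of [11, 13]. The example is inspired by the flashing ratchets of statistical physics [15].

### 1.3. Outline of Paper

Section 2 describes the algorithm, and Section 3 fixes notation and assumptions. Section 4 treats the limiting equation. Section 5 states the main theorems and explains the exponent $q_*$. The theorems are proved in Sections 6 and 7, with four lemmas deferred to the appendices.

## 2. The Algorithm

We work in the coordinates $u^j=x^j/\lambda_j$ and identify $x$ with $u$. Vectors in $\mathbb R^N$ are extended by zeros. Then $\pi^N$ has Lebesgue density proportional to $e^{-U}$, where
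$$
U(u)=\tfrac12|u|^2+\Psi(u),\qquad u\in\mathbb R^N,
$$
and $|\cdot|$ is the Euclidean norm. From the state $u$, a step of size $\delta$ proposes
$$
v=u+\sqrt\delta\,\xi,\qquad \xi\sim\mathcal N(0,I_N).
$$
The proposal is accepted with probability $\alpha(X)$, where $X=U(v)-U(u)$. We write $u_k$ for the chain, and $\gamma_{k+1}\in\{0,1\}$ for the indicator that the proposal from $u_k$ is accepted.

A *step-size rule* chooses the size $\delta_k>0$ of the step from $u_k$. It may use the whole past and auxiliary randomness, but not the noise of the current or later steps.

Suppose that $\Psi$ has bounded gradient on $\mathbb R^N$. Since $\alpha'=-w$, Gaussian integration by parts gives, for every affine vector field $\varphi$,
$$
\mathbb E\big[\alpha(X)\,(v-u)\cdot\varphi(v)\big]=\delta\,\mathbb E\big[\alpha(X)\operatorname{div}\varphi-w(X)\,\nabla U(v)\cdot\varphi(v)\big].\tag{2.1}
$$

## 3. Preliminaries

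### 3.1. Notation

Put $a=2(\kappa-s)>1$, so that $q_*=1+a$. Put $\mu_j=j^{2s}\lambda_j^2\asymp j^{-a}$. With $\nabla\Psi=(\partial\Psi/\partial u^j)_j$, set
$$
\|u\|^2=\sum_j\mu_j|u^j|^2=\|x\|_s^2,\qquad \|\nabla\Psi\|_*^2=\sum_j\mu_j^{-1}|\partial_j\Psi|^2=\|D\Psi\|_{-s}^2.
$$
Thus $\|\cdot\|\lesssim|\cdot|\lesssim\|\cdot\|_*$. In these coordinates, $W$ is a sequence of independent standard Brownian motions.

The letters $c,C$ denote positive constants that may change from line to line. We fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. A potential is *tame* if it is bounded and its derivative is bounded and globally Lipschitz.

### 3.2. Assumptions

**Assumptions 3.1.**

1. $\lambda_j\asymp j^{-\kappa}$ and $0\le s<\kappa-1/2$.
2. $\Psi:\mathcal H^s\to[0,\infty)$ is differentiable, and $D\Psi:\mathcal H^s\to\mathcal H^{-s}$ is Lipschitz on bounded sets.
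3. $(G_q)$ holds, and we are in one of two cases:
   - **(a)** $q\le q_*$, and $x_0\in\mathcal H^s$ is deterministic and satisfies (1.1);
   - **(b)** $q<\infty$ is arbitrary, and $x_0\sim\pi_0$ is independent of the noise. Then $S_0=1$ almost surely.

**Remark 3.2.** If $\Psi\ge0$ is $C^2$ and $\|D^2\Psi(x)\|\lesssim1+\|x\|_s^{2a}$, then $(G_{q_*})$ holds. Indeed, let $R^2=1+\|x\|_s^2+\Psi(x)$, and move a distance $h=R^{1-a}$ in the direction of steepest descent. Taylor's formula gives $0\le R^2-h\|D\Psi(x)\|_{-s}+Ch^2R^{2a}$. Theorem 5.2 shows that the exponent $2a=4(\kappa-s)$ for the second derivative is also sharp.

We use the following facts from [11, Theorem 4.1 and Lemma 4.2]. The functions $D_\ell$ and $\Gamma_\ell$ are positive and bounded, with bounded derivatives. The function $A_\ell$ is $C^1$ and globally Lipschitz, positive on $[0,1)$ and negative on $(1,\infty)$. The solution $S(t)$ stays between $S_0$ and $1$, and tends to $1$.

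## 4. Global Existence and Convergence for the Limiting SDE

The drift in (1.2) is Lipschitz on bounded sets. There is therefore a unique solution up to an explosion time $\zeta$, and its norm is unbounded on $[0,\zeta)$ if $\zeta<\infty$.

**Theorem 4.1.** *Under Assumptions 3.1, $\zeta=\infty$ almost surely, and the law of $x(t)$ converges weakly on $\mathcal H^s$ to $\pi$ as $t\to\infty$.*

Since $D_\ell(S(t))$ is bounded above and away from zero, we may take its integral as a new time variable. The equation becomes
$$
du=-\big(u+\nabla\Psi(u)\big)dt+\sqrt{2\theta(t)}\,dW,\qquad \theta=\frac{\Gamma_\ell(S)}{2D_\ell(S)}.\tag{4.1}
$$
The proof of the theorem rests on four lemmas.

**Lemma 4.2.** *The function $\theta$ is bounded and at least $1/2$, and $|\theta(t)-1|+|\theta'(t)|\lesssim e^{-ct}$. If $S_0\le1$, then $\theta\le1$.*

*Proof.* See Appendix A. ∎

When $\Psi=0$, the law of $u(t)$ is $\nu_t=\bigotimes_j\mathcal N(\bar u^j(t),\sigma(t))$. In case (a), $\bar u(t)=e^{-t}u(0)$, and $\sigma'=2\theta-2\sigma$ with $\sigma(0)=0$. In case (b), $\bar u=0$ and $\sigma=\theta=1$.

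Fix $t_1>0$ and consider times $t\ge t_1$, for which $\sigma$ is bounded above and away from zero. Constants may depend on $t_1$, but not on $t$ or on the parameter $r\ge1$ below. Define
$$
Q_r(u)=\epsilon_0\sum_j\min\{1,(r/j)^a\}\,|u^j|^2,\qquad E_r=\Psi+Q_r.
$$
Write $u_{\le r}$ and $u_{>r}$ for the parts of $u$ with $j\le r$ and $j>r$. Then
$$
\|u\|^2+|u_{\le r}|^2+r^a\|u_{>r}\|^2\lesssim Q_r(u),\qquad \|\nabla Q_r(u)\|_*^2\lesssim r^aQ_r(u).\tag{4.2}
$$
In case (a), summing over dyadic blocks and using (1.1) and $a>1$ gives
$$
\sum_j\min\{1,(r/j)^a\}\big(1+|u^j(0)|^2\big)\lesssim r.
$$
For $Y\sim\mathcal N(m,\sigma)$ and $0\le\epsilon\sigma\le1/4$, we have $\mathbb Ee^{\epsilon Y^2}\le e^{2\epsilon(\sigma+m^2)}$. So in both cases we can fix $\epsilon_0>0$ with $\nu_t(e^{Q_r})\le e^{r/8}$ and $\pi_0(e^{Q_r})\le e^{r/8}$. The unnormalised measures $\varpi_t=e^{-\Psi/\theta(t)}\nu_t$ then satisfy
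$$
\varpi_t(E_r\ge r/2)\le\nu_t(Q_r\ge r/4)+e^{-r/(4\theta(t))}\le2e^{-4c_0r}\tag{4.3}
$$
for some $c_0>0$.

Let $g(t)=e^{-ct}$ with $c$ small in case (a), and let $g=0$ in case (b). By Lemma 4.2,
$$
|\theta'|+|\theta/\sigma-1|\lesssim g,\qquad Q_r(\bar u)\lesssim g^2r.\tag{4.4}
$$

Finally, set $\Phi_r=\Psi\,\chi(E_r/r)$. This potential is tame. It equals $\Psi$ on $\{E_r\le r\}$, vanishes outside $\{E_r\le2r\}$, and satisfies $0\le\Phi_r\le\Psi\wedge2r$. By $(G_q)$ and (4.2),
$$
\|\nabla\Phi_r\|_*^2+\|\nabla E_r\|_*^2\lesssim r^{\bar q}\quad\text{on }\{E_r\le2r\},\qquad \bar q=q\vee q_*.\tag{4.5}
$$
Let $P^r_{t,t'}$ be the transition operators of (4.1) with $\Phi_r$ in place of $\Psi$, and let $\varpi_t^r=e^{-\Phi_r/\theta(t)}\nu_t$.

**Lemma 4.3.** *There is $C_0$ such that, for $t_1\le t\le t'$ and every $C_b^\infty$ function $\varphi$ of finitely many coordinates,*
$$
\|P^r_{t,t'}\varphi\|_{L^2(\varpi_t^r)}\le\exp\Big(C_0r\int_t^{t'}g\Big)\|\varphi\|_{L^2(\varpi_{t'}^r)}.
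$$

*Proof.* Replace $\Phi_r$ by a mollification $\Phi$ of its restriction to $\mathbb R^d$. If the mollification is fine enough, then $\Phi$ is supported in $\{Q_r\le3r\}$, with $0\le\Phi\le2r$ and $\|\nabla\Phi\|_*^2\lesssim r^{\bar q}$.

Let $d\to\infty$ and let the mollification scale tend to zero. The drifts converge pointwise with a common Lipschitz constant, so the solutions converge by Gronwall's lemma. By dominated convergence, it suffices to prove the estimate for $\Phi$ on $\mathbb R^d$, with a constant independent of $d$.

Let $\nu$ be the density of $\nu_t$ on $\mathbb R^d$, let $\varpi=e^{-\Phi/\theta}\nu$, and put
$$
b=\frac\theta\sigma(u-\bar u)-u.
$$
The generator is $\theta(\Delta+\nabla\log\varpi\cdot\nabla)+b\cdot\nabla$. The Fokker–Planck equation for $\nu$ reads $\partial_t\nu+\operatorname{div}(b\nu)=0$. Hence the solution $h$ of the backward equation with terminal value $\varphi$ satisfies
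$$
\frac d{dt}\int h^2\varpi=2\theta\int|\nabla h|^2\varpi+\int h^2\Big(\frac{\theta'\Phi}{\theta^2}-\frac{b\cdot\nabla\Phi}\theta\Big)\varpi.\tag{4.6}
$$
In case (b) the last integral vanishes, and the claim follows.

In case (a) we have $\bar q=1+a$ and $|\theta'\Phi|\lesssim gr$. On $\{Q_r\le6r\}$, (4.4) gives $Q_r(b)\lesssim g^2r$. The high modes can therefore be bounded pointwise, using (4.2):
$$
|b_{>r}\cdot\nabla\Phi|\le\|b_{>r}\|\,\|\nabla\Phi\|_*\lesssim g\,r^{(1-a)/2}\,r^{(1+a)/2}=gr.\tag{4.7}
$$
For the low modes, put $V=\chi(Q_r/(3r))\,b_{\le r}$. This field equals $b_{\le r}$ on the support of $\Phi$. It has at most $r$ nonzero components, so (4.2) and (4.4) give
$$
|V|^2+|\operatorname{div}V|+|V\cdot(u-\bar u)|\lesssim gr.
$$
Since $\varpi\nabla\Phi/\theta=-\nabla\varpi-\varpi(u-\bar u)/\sigma$, integration by parts yields
$$
\begin{aligned}
\int h^2\,\frac{V\cdot\nabla\Phi}\theta\,\varpi
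&=\int\Big(2h\,V\cdot\nabla h+h^2\operatorname{div}V-h^2\,\frac{V\cdot(u-\bar u)}\sigma\Big)\varpi\\
&\le2\theta\int|\nabla h|^2\varpi+Cgr\int h^2\varpi.
\end{aligned}
$$
The right side of (4.6) is thus at least $-Cgr\int h^2\varpi$. Integrating in time proves the lemma. ∎

For a finite measure $\rho$, let $\|\rho\|_t$ be the $L^2(\varpi_t)$ norm of $d\rho/d\varpi_t$.

**Lemma 4.4.** *Let $t_1\le t\le t'\le t+1$, and set $M=\exp(C_0r\int_t^{t'}g)\,\|\rho\|_t$. Start (4.1) from $\rho$ at time $t$, and kill it as soon as $E_r\ge r$. The measure $\rho'$ surviving at time $t'$ satisfies $\|\rho'\|_{t'}\le M$. The killed mass is at most $CMe^{-c_0r}$.*

*Proof.* Run the equation with potential $\Phi_r$ from the restriction of $\rho$ to $\{E_r<r\}$. It agrees with (4.1) until the killing time, and $\varpi^r_\cdot=\varpi_\cdot$ on $\{E_r\le r\}$. Lemma 4.3 and duality give the first claim.

In the same way, (4.3) and the Cauchy–Schwarz inequality show that the shell $\{r/2\le E_r\le r\}$ has mass at most $CMe^{-2c_0r}$ at each time in $[t,t'+1/r]$. The same bound holds for $\rho(E_r\ge r/2)$.

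Any killed path that starts in $\{E_r<r/2\}$ hits $\{E_r=3r/4\}$ by time $t'$. By (4.5), a ball of radius $cr^{-\bar q}$ about the hitting point lies in the shell, and the drift has norm at most $Cr^{\bar q}$ there. With conditional probability at least $1/2$, the path stays in this ball for a further time $c'r^{-2\bar q}\le1/r$. Integrating the mass of the shell over time therefore bounds the mass of these paths by $Cr^{2\bar q}Me^{-2c_0r}$. ∎

Let $P^r_\tau$ be the semigroup with potential $\Phi_r$ and $\theta\equiv1$. Let $\hat\pi_r\propto e^{-\Phi_r}\pi_0$ be the corresponding probability measure.

**Lemma 4.5.** *For every bounded Lipschitz function $\varphi$ on $\mathcal H^s$,*
$$
\lim_{\tau\to\infty}\ \sup_{r\ge1}\ \|P^r_\tau\varphi-\hat\pi_r(\varphi)\|_{L^2(e^{-\Psi}\pi_0)}=0.
$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 4.1.*

*Step 1: no explosion.* On $\{\zeta>t\}$, the solution agrees up to time $t$ with the solution for $\Psi\chi(\|u\|^2/n)$, for some integer $n$. These potentials have bounded Euclidean gradient. By Girsanov's theorem, the law of $u(t)$ on $\{\zeta>t\}$ is absolutely continuous with respect to $\nu_t$. It therefore has a density $f_t$ with respect to $\varpi_t$.

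Take $t_1\le t<t'\le t+1$ with $C_0\int_t^{t'}g\le c_0/2$. Apply Lemma 4.4 to $\rho=(f_t\wedge M_0)\varpi_t$. Exploding paths are killed, because $\{E_r<r\}$ is bounded. Their mass is thus at most $CM_0e^{-c_0r/2}$ for every $r$.

Letting $r\to\infty$ and then $M_0\to\infty$ gives $\mathbb P(t<\zeta\le t')=0$. Countably many such intervals cover $(t_1,\infty)$. Since $t_1>0$ is arbitrary and $\zeta>0$, we get $\zeta=\infty$ almost surely.

*Step 2: a density bound that is uniform in time.* Fix $\varepsilon>0$. Choose $t_2\ge t_1$ with $C_0\int_{t_2}^\infty g\le c_0/2$. Choose $M_0$ so that $(f_{t_2}\wedge M_0)\varpi_{t_2}$ has mass at least $1-\varepsilon/2$.

Starting from this measure, apply Lemma 4.4 on $[t_2+i,t_2+i+1]$ with parameter $r+i$, for $i=0,1,\dots$. Since $\int tg(t)\,dt<\infty$, the surviving measures satisfy $\|\rho_t\|_t\le CM_0e^{c_0r/2}$. The total killed mass is at most $CM_0e^{-c_0r/2}$, which is below $\varepsilon/2$ for large $r$. So there is $M<\infty$ such that, for all $t\ge t_2$,
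$$
\rho_t\le\operatorname{Law}(u(t)),\qquad \rho_t(\mathcal H^s)\ge1-\varepsilon,\qquad \|\rho_t\|_t\le M.
$$

*Step 3: convergence.* Let $\varphi$ be Lipschitz with $|\varphi|\le1$. Choose an integer $\tau$ for which the supremum in Lemma 4.5 is at most $\varepsilon/M$. Then choose a new $r$ so large that $\tau Me^{-c_0r}\le\varepsilon$ and $|\hat\pi_r(\varphi)-\pi(\varphi)|\le\varepsilon$. The latter is possible because $\pi_0(E_r>r)\to0$.

For large $t$, Lemma 4.4 applied $\tau$ times gives
$$
\mathbb E\varphi(u(t+\tau))=\rho_t(P^r_{t,t+\tau}\varphi)+O(\varepsilon).
$$
Since $\Phi_r$ is tame and $\theta\to1$, we have $P^r_{t,t+\tau}\varphi\to P^r_\tau\varphi$ uniformly as $t\to\infty$. The function $\bar\varphi=P^r_\tau\varphi-\hat\pi_r(\varphi)$ is bounded and continuous, and $\varpi_t\to e^{-\Psi}\pi_0$ weakly. Hence
$$
\limsup_{t\to\infty}|\rho_t(\bar\varphi)|\le M\|\bar\varphi\|_{L^2(e^{-\Psi}\pi_0)}\le\varepsilon.
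$$
Thus $\limsup_t|\mathbb E\varphi(u(t))-\pi(\varphi)|\lesssim\varepsilon$, and $\varepsilon$ is arbitrary. ∎

## 5. Statement of Main Theorems and Heuristics of Proofs

### 5.1. Statement of Main Results

Let $d_{BL}$ be the bounded Lipschitz distance between probability measures on $\mathcal H^s$.

**Theorem 5.1.** *Let Assumptions 3.1 hold, and let $\delta=2\ell^2/N$ with $\ell>0$ fixed. For every $T>0$, the process $x^{(N)}$ converges weakly in $C([0,T];\mathcal H^s)$ to the solution of (1.2). Moreover,*
$$
\lim_{t\to\infty}\lim_{N\to\infty}d_{BL}\big(\operatorname{Law}(x^N_{\lfloor tN\rfloor}),\pi\big)=0.
$$

Put $K_N=\lfloor\exp(N/(\log N)^{31})\rfloor$, and recall that $a=2(\kappa-s)$.

**Theorem 5.2.** *Let $\mathcal C$ and $s$ satisfy Assumptions 3.1(1). Fix $\varepsilon\in(0,1)$ and $S_0\in[0,1/8]$, and let $x_0=\sqrt{S_0}\sum_j\lambda_j\phi_j$. There is a $C^\infty$ potential $\Psi$, vanishing near the origin, such that*
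$$
\begin{aligned}
0\le\Psi(x)&\lesssim1+\|x\|_s^2,\\
\|D\Psi(x)\|_{-s}&\lesssim(1+\|x\|_s)^{q_*}\log^{12a}(2+\|x\|_s),\\
\|D^2\Psi(x)\|_{\mathcal L(\mathcal H^s,\mathcal H^{-s})}&\lesssim(1+\|x\|_s)^{2a}\log^{24a}(2+\|x\|_s),
\end{aligned}\tag{5.1}
$$
*and there is $\omega_0\in\mathbb R$ for which the following hold.*

*(i) $\pi(x^1\le\omega_0)\ge1-\varepsilon$.*

*(ii) There is $N_0$ such that, for all $N\ge N_0$ and every step-size rule,*
$$
\mathbb P\big(\langle x_k^N,\phi_1\rangle\ge\omega_0+1\text{ for all }k\le K_N\big)\ge1-\varepsilon.
$$

*(iii) If $\delta=2\ell^2/N$, there is $T=T(\ell)$ such that, for all large $N$,*
$$
\mathbb P\Big(\langle x_k^N,\phi_1\rangle\ge\frac{\sqrt N}{(\log N)^{13}}\text{ for all }TN\le k\le K_N\Big)\ge1-\varepsilon.
$$
*In particular, $x^{(N)}$ is not tight. The solution of (1.2) explodes by time $T$ with probability at least $1-\varepsilon$.*

This potential satisfies $(G_q)$ for every $q>q_*$, so case (b) of Theorem 5.1 applies to it. Since $\Psi\ge0=\Psi(0)$, the origin is the unique maximiser of the density of $\pi^N$.

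Explosion also occurs for the reversible equation, in which the temperature is constant.

**Corollary 5.3.** *Let $\Psi$ and $x_0$ be as constructed in Theorem 5.2. The equation $dx=-(x+\mathcal C\,D\Psi(x))\,dt+\sqrt2\,dW$ has a global solution from $\pi$-almost every initial state. From $x_0$, it explodes with probability at least $1-\varepsilon$.*

### 5.2. Formal Derivation of the Critical Exponent

This subsection is motivation and is not used in the proofs.

When $S_0\ne1$, every mode starts with the wrong variance. A block of $m$ modes then holds free energy of order $m$. Its mean square $\varrho$ follows $S(t)$ almost deterministically, so it acts as a clock. A potential that depends on $\varrho$ is felt by the low modes as a time-dependent potential, and it can do work on them.

Moving the first coordinate to distance $R$ takes energy of order $R^2$, so we need $m\gtrsim R^2$. For a block at frequencies of order $m$, we have $\|\nabla\varrho\|_*\asymp m^{(a-1)/2}$. A potential of height $R^2$ driven by this clock therefore has derivative of order
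$$
R^2\cdot R^{a-1}=R^{q_*}.
$$
The estimate (4.7) is the rigorous form of this balance. With slightly faster growth, a sequence of such clocks can push the first coordinate to infinity in finite time. In dimension $N$ the clocks run out near $R=\sqrt N$, and the chain is left behind a barrier of height $N^{1-o(1)}$.

## 6. Proof of Theorem 5.1

We first treat tame potentials. The scheme is that of [11], and (2.1) lets us dispense with the extra conditions on $x_0$.

**Lemma 6.1.** *If $\Psi$ is tame, $x_0\in\mathcal H^s$ satisfies (1.1) and $\delta=2\ell^2/N$, then $x^{(N)}$ converges weakly in $C([0,T];\mathcal H^s)$ to the solution of (1.2).*

*Proof of Theorem 5.1.* Apply Lemma 6.1 to $\Psi\chi(\|u\|^2/(R+1)^2)$. The largest norm of a proposed increment in the first $TN+1$ steps tends to zero in probability. So, with probability tending to one, the original and truncated chains agree until they leave the ball of radius $R$. The corresponding solutions of (1.2) also agree until then.

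By Theorem 4.1 we may let $R\to\infty$, which gives the weak convergence. In case (b) we first condition on $x_0$. The last assertion then follows from Theorem 4.1. ∎

The same localisation and the portmanteau theorem give, without any condition $(G_q)$,
$$
\mathbb P(\zeta>T)\le\sup_R\liminf_{N\to\infty}\mathbb P\Big(\sup_{t\le T}\|x^{(N)}(t)\|_s<R\Big).\tag{6.1}
$$
The next two subsections prove Lemma 6.1. There, $\mathbb E_k$ denotes expectation given $u_k$.

### 6.1. Analysis of the Drift

Let $S_k=|u_k|^2/N$ and $Z=\ell^2+\sqrt\delta\,u_k\cdot\xi$. Given $u_k$, we have $Z\sim\mathcal N(\ell^2,2\ell^2S_k)$ and
$$
X-Z=\ell^2(|\xi|^2/N-1)+\Psi(v)-\Psi(u_k).
$$
Hence $\mathbb E_k|X-Z|^2\lesssim1/N$. The law of $Z$ has a density on $[-\ell^2/2,\ell^2/2]$ that is bounded uniformly in $S_k\ge0$. Therefore
$$
\mathbb E_k|w(X)-w(Z)|\le\mathbb E_k|X-Z|+\mathbb P_k(|Z|\le|X-Z|)\lesssim N^{-1/4}.\tag{6.2}
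$$

We have $N(S_{k+1}-S_k)=2\gamma_{k+1}\big(Z+\ell^2(|\xi|^2/N-1)\big)$. Since $\alpha$ is Lipschitz, (1.3) gives
$$
N\,\mathbb E_k[S_{k+1}-S_k]=A_\ell(S_k)+O\big(N^{-1/2}(1+S_k)\big),\qquad N^2\,\mathbb E_k|S_{k+1}-S_k|^2\lesssim1+S_k.
$$
Gronwall's lemma bounds $\mathbb ES_k$ for $k\le TN$. Doob's inequality and Gronwall's lemma then give $\max_{k\le TN}|S_k-S(k/N)|\to0$ in probability.

Taking $\varphi$ constant in (2.1), and using (6.2), we obtain in $\mathcal H^s$
$$
\begin{aligned}
N\,\mathbb E_k[u_{k+1}-u_k]&=-2\ell^2\,\mathbb E_k\big[w(X)\big(v+\mathcal P^N\nabla\Psi(v)\big)\big]\\
&=-D_\ell(S_k)\big(u_k+\nabla\Psi(u_k)\big)+o(1)(1+\|u_k\|).
\end{aligned}
$$
The error is uniform, because $\mathbb E_k\|v-u_k\|^2\lesssim1/N$ and $\|(I-\mathcal P^N)\nabla\Psi\|\lesssim N^{-a}$. Gronwall's lemma now bounds $\mathbb E\|u_k\|^2$ for $k\le TN+1$.

### 6.2. Analysis of the Noise

Put $\Delta=u_{k+1}-u_k$. For fixed $i,j$, take $\varphi(v)=(v^j-u_k^j)e_i$ in (2.1). This gives
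$$
N\,\mathbb E_k[\Delta^i\Delta^j]=\mathbf 1_{i=j}\Gamma_\ell(S_k)+O\big(N^{-1/2}(1+|u_k^i|)\big).
$$
Also $\mathbb E_k|\Delta^j|^4\lesssim N^{-2}$. By the martingale central limit theorem [5, Theorem 7.1.4], any finite set of coordinates of the martingale part of the chain converges to the corresponding coordinates of $\eta(t)=\int_0^t\sqrt{\Gamma_\ell(S)}\,dW$.

Since $N\mathbb E_k|\Delta^j|^2\le2\ell^2$, Doob's inequality bounds the expected squared supremum of the part with $j>m$ by $C\sum_{j>m}\mu_j$, uniformly in $N$. The convergence therefore holds in $C([0,T];\mathcal H^s)$.

Together with Section 6.1, this shows that the interpolated chain satisfies
$$
u^{(N)}(t)=\mathcal P^Nu(0)-\int_0^t\big(u^{(N)}+\nabla\Psi(u^{(N)})\big)D_\ell(S)\,dt'+\eta^N(t),\qquad \eta^N\Rightarrow\eta.
$$
By Gronwall's lemma, the solution of this equation depends continuously on the initial value and on $\eta^N$. This proves Lemma 6.1. ∎

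## 7. Proof of Theorem 5.2

We first choose a large integer $n_0$, and then take $N$ large. Unless stated otherwise, constants here and in Appendix B do not depend on $n_0$, $n$, $N$ or the step-size rule.

### 7.1. Construction of the Potential

For $n\ge n_0$, set
$$
L_n=n^{1/4},\quad R_n=e^{L_n},\quad d_n=R_{n+1}-R_n,\quad t_n=L_n^{-5},\quad m_n=\lceil R_n^2L_n^{20}\rceil,\quad \eta_n=S_0+5\sum_{i=n_0}^{n-1}t_i.
$$
Then $d_n\asymp R_nL_n^{-3}$, $d_{n+1}/d_n\to1$ and $\sum t_n<\infty$. For large $n_0$, the sequences $d_n$ and $R_n-2d_n$ are increasing, and $\eta_n+2t_n\le1/4$ for all $n$.

Partition $\{2,3,\dots\}$ into consecutive blocks $I_n$ of length $m_n$, for $n\ge n_0$. Let $|u|_n$ be the Euclidean norm of the coordinates in $I_n$, and define
$$
\varrho_n(u)=\frac{|u|_n^2}{m_n},\qquad y(u)=u^1+R_{n_0}.
$$
Fix two smooth functions:

- $G$ is nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
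- $B\ge0$ is supported in $[-2,4]$, is nonincreasing on $[-1,\infty)$, and has $B'=-1$ on $[-1,3]$.

The potential is
$$
\Psi(u)=\sum_{n\ge n_0}R_n^2\,G_n(u)\,B\Big(\frac{y(u)-R_n}{d_n}\Big),\qquad G_n(u)=G\Big(\frac{\varrho_n(u)-\eta_n}{t_n}\Big).\tag{7.1}
$$
The $n$-th term is a ramp that slopes downwards on
$$
J_n=[R_n-d_n,\,R_n+3d_n].
$$
It is switched on just after the clock $\varrho_n$ passes $\eta_n$.

For each value of $y$, a bounded number of terms contribute. If $y\in J_n$, only indices $i$ with $|i-n|\le6$ contribute. In particular, $\Psi$ is smooth and vanishes near the origin.

**Lemma 7.1.** *For large $n_0$, the potential (7.1) satisfies (5.1), with constants depending on $n_0$. Moreover, $\pi(u^1\le-d_{n_0})\ge1-\varepsilon$.*

*Proof.* Regard the $n$-th term as a function of $(y,\varrho_n)$. It has size $O(R_n^2)$. Each derivative in $y$ costs a factor $O(L_n^3/R_n)$. Each derivative in $\varrho_n$ costs a factor $O(L_n^5)$, and vanishes unless $\varrho_n\le1/4$.

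Since $\max I_n\le nm_n$, on $\{\varrho_n\le1\}$ we have
$$
\|D\varrho_n\|_{-s}^2+\|D^2\varrho_n\|_{\mathcal L(\mathcal H^s,\mathcal H^{-s})}\lesssim\frac{(nm_n)^a}{m_n}\lesssim R_n^{2a-2}L_n^{24a-20}.
$$
The first two derivatives of the $n$-th term are therefore $O(R_n^{1+a}L_n^{12a})$ and $O(R_n^{2a}L_n^{24a})$. On its support, $R_n\lesssim R_{n_0}+\|x\|_s$. This proves (5.1).

If $u^1\le-2d_{n_0}$, then $\Psi=0$. So $\pi_0(e^{-\Psi})\ge e^{-3d_{n_0}^2}$. If $u^1>-d_{n_0}$, then $|y-R_n|\le d_n$ for some $n$, and either $\varrho_n<1/4$ or $\Psi\ge R_{n_0}^2$. A chi-squared tail bound gives
$$
\pi(u^1>-d_{n_0})\le e^{3d_{n_0}^2}\Big(e^{-R_{n_0}^2}+\sum_{n\ge n_0}e^{-cm_n}\Big).
$$
This tends to zero as $n_0\to\infty$. ∎

Part (i) of the theorem follows, with $\omega_0=-\lambda_1d_{n_0}$.

### 7.2. Analysis of the Drift

Put $L=\log N$ and $\delta_*=L^{-18}$. Let $n_*$ be the largest $n$ with $I_n\subset\{1,\dots,N\}$, and abbreviate $R_{n_*},d_{n_*},m_{n_*}$ to $R_*,d_*,m_*$. Since $m_*\le N\lesssim n_*m_*$, we have $L_{n_*}\sim L/2$ and
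$$
NL^{-24}\lesssim R_*^2\lesssim NL^{-20},\qquad m_*\gtrsim NL^{-4},\qquad d_*^2\gtrsim NL^{-30}.\tag{7.2}
$$
On $\mathbb R^N$, only terms with $n\le n_*+1$ contribute. Let $f_n$ be the proportion of $I_n$ contained in $\{1,\dots,N\}$. Thus $f_n=1$ for $n\le n_*$.

Differentiating (7.1) in the Euclidean norm gives, on $\mathbb R^N$,
$$
\Psi\lesssim NL^{-20},\qquad |\nabla\Psi|^2\lesssim NL^{-14},\qquad |D^2\Psi[\xi,\xi]|\le\Lambda|\xi^1|^2+\tfrac12|\xi|^2,\quad \Lambda=CL^6.\tag{7.3}
$$
For the last bound, note that the $n$-th term contributes $O(L_n^6|\xi^1|^2+L_n^{-10}|\xi|^2)$. We also have
$$
\partial_jU(u)=(1+b_n(u))\,u^j\quad(j\in I_n),\qquad 0\le b_n\lesssim L_n^{-15}.\tag{7.4}
$$
The force on the first coordinate is
$$
F=-\partial_1U=-(y-R_{n_0})-\sum_n\frac{R_n^2}{d_n}\,G_n\,B'\Big(\frac{y-R_n}{d_n}\Big),\qquad |F|\lesssim L^3(|y|+R_{n_0}).\tag{7.5}
$$

Call $(u,\delta)$ *regular* if $U(u)\le128N$ and $\delta\le\delta_*$. The next lemma shows that only regular steps matter.

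**Lemma 7.2.** *Let $\vartheta$ be the first $k$ such that $U(u_k)>128N$ or $\delta_k\gamma_{k+1}>\delta_*$. Then $\mathbb P(\vartheta\le K_N)\to0$, uniformly over step-size rules.*

Write $\hat{\mathbb P}$ and $\hat{\mathbb E}$ for probability and expectation conditional on acceptance of the proposal. Let $p=\hat{\mathbb P}(X>0)$. Then (2.1) becomes
$$
\hat{\mathbb E}[(v-u)\cdot\varphi(v)]=\delta\,\hat{\mathbb E}\big[\operatorname{div}\varphi-\mathbf 1_{X>0}\nabla U(v)\cdot\varphi(v)\big].\tag{7.6}
$$

**Lemma 7.3.** *There is $p_0>0$ such that the following hold for large $N$ and every regular $(u,\delta)$.*

*(i) If $f$ is $\lambda$-Lipschitz in the Euclidean norm, then $\hat{\mathbb E}e^{f(v)-\hat{\mathbb E}f(v)}\le e^{\delta\lambda^2}$. In particular, the variance of $f(v)$ is at most $2\delta\lambda^2$.*

*(ii) $\mathbb E\alpha(X)\ge e^{-C(1+\delta N)}$.*

*(iii) $p\ge p_0$.*

Both lemmas are proved in Appendix B.

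Let $\tilde\varrho_n=\varrho_n\wedge1$. This function is $2m_n^{-1/2}$-Lipschitz for $|\cdot|_n$. We write $\Delta f=f(v)-f(u)$.

**Lemma 7.4.** *Let $(u,\delta)$ be regular and let $n_0\le n\le n_*+1$.*

*(i) If $\varrho_n(u)\le L^5$, then $\hat{\mathbb E}|\Delta\tilde\varrho_n|\le5\sqrt\delta$.*

*(ii) If $\varrho_n(u)\le1/2$, then $\hat{\mathbb E}\Delta\tilde\varrho_n=\delta\big(f_n-2p\varrho_n(u)+O(L_n^{-9})\big)$.*

*(iii) If $\omega\in J_n$ and $y(u)\ge\omega$, then $\hat{\mathbb E}y(v)\ge\omega-d_n/8$.*

*(iv) If $y(u)\in J_n$ and $\varrho_i(u)\le L^5$ for $|i-n|\le6$, then $\hat{\mathbb E}\Delta y=\delta\big(pF(u)+O(R_n)\big)$.*

*Proof.* (i) In (7.6), take $\varphi$ to be $v-u$ restricted to $I_n$. By (7.4), the quantity $Y=\hat{\mathbb E}|v-u|_n^2$ satisfies $Y\le\delta m_n+2\delta|u|_n\sqrt Y$. Hence
$$
Y\le2\delta m_n+4\delta^2|u|_n^2\le6\delta m_n.\tag{7.7}
$$
This gives (i).

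(ii) Take $\varphi$ to be $v+u$ restricted to $I_n$. By (7.4) and (7.7),
$$
\hat{\mathbb E}\Delta\varrho_n=\delta f_n-\frac\delta{m_n}\hat{\mathbb E}\Big[\mathbf 1_{X>0}(1+b_n(v))\sum_{j\in I_n}v^j(v^j+u^j)\Big]
=\delta\big(f_n-2p\varrho_n(u)+O(L_n^{-15}+\sqrt\delta)\big).
$$
Since $\varrho_n(u)\le1/2$, we have $(\varrho_n(v)-1)_+\lesssim|v-u|_n^4/m_n^2$. This has expectation $O(\delta^2)$, by (7.7) and Lemma 7.3(i). Finally, $\sqrt\delta\le L^{-9}\le L_n^{-9}$.

(iii) Taking $\varphi=e_1$ gives
$$
\hat{\mathbb E}\Delta y=\delta\,\hat{\mathbb E}[\mathbf 1_{X>0}F(v)].\tag{7.8}
$$
By Lemma 7.3(i), $\hat{\mathbb E}|\Delta y|\le|\hat{\mathbb E}\Delta y|+\sqrt{2\delta}$. Combining this with (7.5) and $y(u)\ge R_{n_0}/2$, we get $|\hat{\mathbb E}\Delta y|\lesssim\delta L^3y(u)$. Thus $\hat{\mathbb E}y(v)\ge(1-CL^{-15})\omega$. This suffices, because $d_n\gtrsim R_nL^{-3}$.

(iv) The proof of (iii) shows that $\hat{\mathbb E}|\Delta y|\lesssim\sqrt\delta R_n$. Regard $F$ as a function of $y$ and the $\tilde\varrho_i$. Changing first the clocks and then $y$, we obtain
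$$
\hat{\mathbb E}|F(v)-F(u)|\lesssim R_nL^8\sum_{|i-n|\le6}\hat{\mathbb E}|\Delta\tilde\varrho_i|+L^6\,\hat{\mathbb E}|\Delta y|\lesssim R_nL^8\sqrt\delta\lesssim R_n.
$$
Now use (7.8). ∎

### 7.3. Analysis of the Noise

By Lemma 7.2, we may freeze the chain at time $\vartheta$. Put
$$
h_k=\delta_k\gamma_{k+1}\mathbf 1_{k<\vartheta},\qquad \tau_k=\sum_{i<k}h_i.
$$
From now on, $\mathbb E_k$ denotes conditioning on the past up to $u_k$, together with $\delta_k$ and $\gamma_{k+1}$. If $h_k=0$, the chain does not move, and we set $p_k=0$. Otherwise $(u_k,h_k)$ is regular and $u_{k+1}$ has the law $\hat{\mathbb P}$; we let $p_k$ be the corresponding value of $p$.

For a $\lambda$-Lipschitz function $f$, let
$$
M_k=\sum_{i<k}\big(f(u_{i+1})-\mathbb E_if(u_{i+1})\big).
$$
By Lemma 7.3(i), $\exp(tM_k-t^2\lambda^2\tau_k)$ is a supermartingale for every real $t$. Take $t=\pm z/\lambda^2$ and apply the maximal inequality. For each $i$ and $z>0$,
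$$
\mathbb P\big(|M_k-M_i|\ge z(1+\tau_k-\tau_i)\text{ for some }k\ge i\big)\le2e^{-z^2/\lambda^2}.\tag{7.9}
$$
Write $M^y$ and $M^n$ for the martingales of $y$ and $\tilde\varrho_n$. Let $\mathcal E$ be the event on which both of the following hold.

- Whenever $\tau_k\le2$,
$$
|M_k^y|\le d_{n_0}/16,\qquad |M_k^n|\le t_n/4\quad(n_0\le n\le n_*+1).\tag{7.10}
$$
- For all $i\le k\le K_N$,
$$
|M_k^y-M_i^y|\le\frac{d_*}{16}(1+\tau_k-\tau_i),\qquad |M_k^{n_*}-M_i^{n_*}|\le\frac1{100}(1+\tau_k-\tau_i).\tag{7.11}
$$

By (7.9), the first condition fails with probability at most $2e^{-cd_{n_0}^2}+2\sum_{n\ge n_0}e^{-cm_nt_n^2}$. This is below $\varepsilon/2$ for large $n_0$. By (7.2) and a union bound over $i$, the second fails with probability at most $CK_Ne^{-cNL^{-30}}$, which tends to zero. Hence
$$
\mathbb P(\mathcal E\cap\{\vartheta>K_N\})\ge1-\varepsilon/2-o(1),\tag{7.12}
$$
uniformly over step-size rules.

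### 7.4. Ascent and Trapping

Steps 1–3 below are deterministic and take place on $\mathcal E$. Write $y_k=y(u_k)$. The hitting times that appear may be infinite.

*Step 1: the clocks agree.* Define
$$
\Sigma_0=S_0,\qquad \Sigma_{k+1}=\Sigma_k+h_k(1-2p_k\Sigma_k),
$$
and let $k_\infty$ be the first $k$ with $\Sigma_k\ge1/3$. For $k<k_\infty$,
$$
h_k/3\le\Sigma_{k+1}-\Sigma_k\le h_k.\tag{7.13}
$$
In particular, $\tau_k\le2$ for $k\le k_\infty$. We claim that
$$
|\tilde\varrho_n(u_k)-f_n\Sigma_k|\le t_n\qquad(k\le k_\infty,\ n_0\le n\le n_*+1).\tag{7.14}
$$
Let $e_k=\tilde\varrho_n(u_k)-f_n\Sigma_k-M_k^n$, so that $e_0=0$. If (7.14) holds at some $k<k_\infty$, then Lemma 7.4(ii) gives
$$
e_{k+1}=(1-2p_kh_k)e_k-2p_kh_kM_k^n+O(h_kL_n^{-9}).
$$
By induction and (7.10), $|e_k|\le t_n/4+C\tau_kL_n^{-9}\le3t_n/4$. This proves (7.14).

Consequently, for $k\le k_\infty$,
$$
G_n(u_k)=0\ \text{ if }\Sigma_k\le\eta_n,\qquad G_n(u_k)=1\ \text{ if }n\le n_*\text{ and }\Sigma_k\ge\eta_n+3t_n.\tag{7.15}
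$$

*Step 2: each ramp carries the chain to the next.* Let $k_n$ be the first $k$ with $\Sigma_k\ge\eta_n$. Then $k_{n_0}=0$ and $y_0\ge R_{n_0}$. Suppose that $n\le n_*$, $k_n<\infty$ and $y_{k_n}\ge R_n$. We show that
$$
y_k\ge R_n-d_n/2\quad(k_n\le k\le k_{n+1}),\qquad y_{k_{n+1}}\ge R_n+3d_n/2\quad\text{if }k_{n+1}<\infty.\tag{7.16}
$$
Since $R_n+3d_n/2\ge R_{n+1}$, this can be iterated.

Let $k_n\le k<k_{n+1}$. The terms of (7.5) with index above $n$ vanish, by (7.15). Those with index below $n$ make a nonnegative contribution to $F$ on $J_n$. By Lemmas 7.3(iii) and 7.4(iv),
$$
\mathbb E_k[y_{k+1}-y_k]\ge h_k\Big(p_0\frac{R_n^2}{d_n}G_n(u_k)-CR_n\Big)\qquad\text{if }y_k\in J_n.\tag{7.17}
$$
By (7.13), the $h_k$ in this stage sum to at most $18t_n$. Since $R_nt_n/d_n\asymp L_n^{-2}$, the negative terms in (7.17) sum to at most $d_n/8$ when $n_0$ is large.

Let $\omega\in\{R_n,R_n+2d_n\}$. We claim that, once $y_k\ge\omega$ during this stage, it stays at least $\omega-d_n/2$ up to time $k_{n+1}$. Otherwise, let $k$ be the first violation, and let $i<k$ be the last earlier time with $y_i\ge\omega$. Then $y_j\in J_n$ for $i<j<k$, and
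$$
y_k=\mathbb E_iy_{i+1}+\sum_{i<j<k}\mathbb E_j[y_{j+1}-y_j]+M_k^y-M_i^y.\tag{7.18}
$$
Lemma 7.4(iii), (7.17) and (7.10) bound this below by $\omega-3d_n/8$, a contradiction. The case $\omega=R_n$ gives the first part of (7.16).

Now suppose that $k_{n+1}<\infty$ and that $y_k<R_n+2d_n$ for all $k_n\le k\le k_{n+1}$. Then (7.17) applies throughout the stage. By (7.13) and (7.15), the $h_k$ for which $G_n(u_k)=1$ sum to at least $2t_n-\delta_*\ge t_n$. Hence
$$
y_{k_{n+1}}-y_{k_n}\ge p_0R_n^2t_n/d_n-d_n/4>2d_n,
$$
because $R_n^2t_n/d_n^2\asymp L_n$ is large. This is a contradiction. So the level $R_n+2d_n$ is reached, and the claim for that level completes the proof of (7.16).

*Step 3: the last ramp traps the chain.* Suppose that $k_{n_*+1}\le K_N$. For a regular step, (7.2) gives $\varrho_i\le256N/m_i\le L^5$ for all $i\ge n_*-6$. So Lemma 7.4 remains available for these indices after time $k_\infty$.

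We first show that
$$
G_{n_*}(u_k)=1\qquad(k_{n_*+1}\le k\le K_N).\tag{7.19}
$$
Up to time $k_\infty$, this follows from (7.15). At time $k_\infty$, (7.14) gives $\tilde\varrho_{n_*}\ge3/10$. Below the level $3/10$, the drift of $\tilde\varrho_{n_*}$ is at least $h_k/4$, by Lemma 7.4(ii).

Suppose that $\tilde\varrho_{n_*}(u_k)<3/10$ at some $k\in(k_\infty,K_N]$. Let $i<k$ be the last earlier time at which it was at least $3/10$. Decompose as in (7.18), and use Lemma 7.4(i) and (7.11):
$$
\tilde\varrho_{n_*}(u_k)\ge\frac3{10}-5\sqrt{\delta_*}+\frac{\tau_k-\tau_{i+1}}4-\frac{1+\tau_k-\tau_i}{100}\ge\frac14.
$$
This proves (7.19).

On $[R_*+d_*,R_*+3d_*]$, every ramp with $n\le n_*+1$ is nonincreasing in $y$. This includes the ramp of the incomplete block. By (7.19), the drift of $y$ on this interval is at least
$$
h_k\big(p_0R_*^2/d_*-CR_*\big)\ge h_kd_*.
$$
At time $k_{n_*+1}$ we have $y\ge\omega:=R_*+3d_*/2$. Suppose that $k\le K_N$ is the first later time with $y_k<R_*+d_*$. With $i$ the last earlier time at which $y_i\ge\omega$, (7.18) and (7.11) give
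$$
y_k\ge\omega-\frac{d_*}8+d_*(\tau_k-\tau_{i+1})-\frac{d_*}{16}(1+\tau_k-\tau_i)>R_*+d_*,
$$
a contradiction. Therefore
$$
y_k\ge R_*+d_*\qquad(k_{n_*+1}\le k\le K_N).\tag{7.20}
$$

*Step 4: conclusion.* By (7.16) and (7.20), on $\mathcal E$ we have $u_k^1\ge-d_{n_0}/2$ for all $k\le K_N$. Take $n_0$ so large that $\lambda_1d_{n_0}\ge2$. Then (7.12) proves part (ii).

Now let $\delta=2\ell^2/N$. By Lemma 7.3(ii), the acceptance probability before time $\vartheta$ is at least $c_\ell=e^{-C(1+2\ell^2)}$. Put
$$
T=\big\lceil2/(\ell^2c_\ell)\big\rceil.\tag{7.21}
$$
By Azuma's inequality and Lemma 7.2, $\tau_{TN}>2$ with probability tending to one. On that event, $k_{n_*+1}\le k_\infty<TN$. The bound in part (iii) now follows from (7.20), (7.2) and (7.12). Explosion follows from (6.1). ∎

*Proof of Corollary 5.3.* The first statement is case (b) of Theorem 4.1, since $\pi$ and $\pi_0$ are equivalent.

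For the second, write $\theta_\ell$ for the temperature in (4.1). By (7.21) and $D_\ell\le2\ell^2$, there is $T_1$ such that, for all $\ell\le1$, the solution of (4.1) explodes by time $T_1$ with probability at least $1-\varepsilon$.

In the time variable of (4.1) we have $\dot S=2(\theta_\ell-S)$, so $(1-e^{-2t})/2\le S(t)\le1$. By (1.3) and Lemma 4.2, $\theta_\ell(t)\to1$ boundedly for each $t>0$ as $\ell\to0$. The driving noises therefore converge in probability to $\sqrt2W$, uniformly on $[0,T_1]$.

By Gronwall's lemma, the set of driving paths for which the solution exists on $[0,T_1]$ is open. So its probability under $\sqrt2W$ is at most $\varepsilon$. ∎

## Appendix A

*Proof of Lemma 4.2.* For $S>0$, the density $\rho_S$ of $Z$ satisfies $\rho_S(-z)=e^{-z/S}\rho_S(z)$. Hence
$$
\theta=\frac12+\frac{\int_0^\infty e^{-z/S}\rho_S(z)\,dz}{2\int_0^\infty e^{-z}\rho_S(z)\,dz},\qquad A_\ell(S)=2\int_0^\infty z\big(e^{-z}-e^{-z/S}\big)\rho_S(z)\,dz.
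$$
Also $\theta=1/2$ at $S=0$. So $\theta\ge1/2$, and $\theta\le1$ for $S\le1$, with equality at $S=1$. Moreover,
$$
A_\ell'(1)=-2\int_0^\infty z^2e^{-z}\rho_1(z)\,dz<0.
$$
Thus $S-1$ and $\dot S$ decay exponentially. The remaining claims follow because $\Gamma_\ell/D_\ell$ has bounded derivative on the range of $S$. ∎

*Proof of Lemma 4.5.* Assume that $|\varphi|\le1$. Since $\Phi_r\le\Psi$, it suffices to bound the norm in $L^2(e^{-\Phi_r}\pi_0)$. Approximate as in the proof of Lemma 4.3, so that $\Phi$ and $\varphi$ are smooth functions on $\mathbb R^d$.

The semigroup is self-adjoint in $L^2(e^{-\Phi}\pi_0)$. By the spectral theorem, $h=P_\tau\varphi$ satisfies
$$
\int|\nabla h|^2e^{-\Phi}d\pi_0\le1/\tau.
$$
Let $\chi_n=\chi(\|u\|^2/n)$. Then $|\nabla\chi_n|^2\lesssim1/n$ and $\pi_0(\chi_n\ne1)\lesssim1/n$. Since $\Psi$ is bounded on bounded sets, $\Phi\le C_n$ on the support of $\chi_n$, with $C_n$ independent of $r$ and $d$. The Gaussian Poincaré inequality applied to $h\chi_n$ gives
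$$
\inf_{z\in\mathbb R}\int(h-z)^2e^{-\Phi}d\pi_0\le\operatorname{Var}_{\pi_0}(h)\lesssim\frac{e^{C_n}}\tau+\frac1n.
$$
By invariance, the infimum is attained at the mean of $\varphi$ under the normalisation of $e^{-\Phi}\pi_0$. Remove the approximation, let $\tau\to\infty$, and then let $n\to\infty$. ∎

## Appendix B

Throughout, $U(u)\le128N$. Let $e$ be the unit vector along $\nabla U(u)$, chosen arbitrarily if the gradient vanishes. Put
$$
\beta=\sqrt\delta\,|\nabla U(u)|,\qquad z=e\cdot\xi,\qquad \Omega=\{N/2\le|\xi|^2\le2N,\ \Lambda|\xi^1|^2\le N/8\}.
$$
By (7.3), $\beta^2\lesssim\delta N$. Gaussian tail bounds give $\mathbb P(\Omega^c)\lesssim e^{-cNL^{-6}}$.

*Proof of Lemma 7.2.* Suppose first that $\delta>\delta_*$. We have
$$
X\ge\sqrt\delta\,u\cdot\xi+\delta|\xi|^2/2-\Psi(u).
$$
On $\Omega\cap\{\sqrt\delta\,u\cdot\xi\ge-\delta N/8\}$, this is at least $\delta_*N/16$, by (7.3). Since $|u|^2\le256N$, it follows that
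$$
\mathbb E\alpha(X)\le e^{-c\delta_*N}\qquad(\delta>\delta_*).\tag{B.1}
$$

Let $\psi(x)=\alpha(x)(e^{x/2}-1)$, so that $\psi\le\sqrt\alpha\le1$. We claim that
$$
\mathbb E\psi(X)\le e^{-c\delta_*N}\qquad\text{if }64N\le U(u)\le128N.\tag{B.2}
$$
For $\delta>\delta_*$, this follows from (B.1).

Let $\delta\le\delta_*$. By (7.3), $\beta^2\ge64\delta N$. Write $\xi=ze+\xi_\perp$. Outside an event of probability $O(e^{-cNL^{-6}})$, we have $|\xi_\perp|^2\le2N$ and $\Lambda|\xi_\perp^1|^2\le N$. Fix such a $\xi_\perp$, and regard $X$ as a function of $z$. By (7.3),
$$
|X(0)|\le2\delta N\le\beta^2/32,\qquad |X''|\le2\delta\Lambda.
$$
For $|z|\le3\sqrt N$ we also have $|X'(z)-\beta|\lesssim\delta\Lambda\sqrt N\lesssim L^{-3}\beta$, and hence $X'(z)\ge\beta/2$. So $X$ has a zero $z_0$ with $|z_0|\le\beta/16\le\sqrt N$.

For $0<t\le2\sqrt N$, put $x_\pm=|X(z_0\pm t)|$. Then $x_\pm\ge\beta t/2$, and
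$$
|x_+-x_-|\le2\delta\Lambda t^2\le x_+x_-/4.
$$
By concavity of $1-e^{-x/2}$,
$$
\frac{\psi(x_+)}{|\psi(-x_-)|}=e^{-x_+/2}\,\frac{1-e^{-x_+/2}}{1-e^{-x_-/2}}\le e^{-x_+/2}\Big(1+\frac{x_+}4\Big)\le e^{-x_+/4}.
$$
The ratio of the standard Gaussian densities at $z_0+t$ and $z_0-t$ is $e^{-2z_0t}\le e^{\beta t/8}\le e^{x_+/4}$. Pairing these two points shows that the region $|z-z_0|\le2\sqrt N$ contributes a nonpositive amount to $\mathbb E\psi(X)$. Its complement has probability at most $2e^{-N/2}$. This proves (B.2).

One step multiplies the expectation of $e^{U/2}$ by $1+\mathbb E\psi(X)$. So, as long as $U(u_k)\le128N$,
$$
\mathbb E\big[e^{U(u_{k+1})/2}\mid\text{past},\delta_k\big]\le(1+e^{-c\delta_*N})\,e^{U(u_k)/2}+e^{32N}.
$$
We have $U(u_0)\le N$ and $K_Ne^{-c\delta_*N}\to0$. Stop the chain when $U$ first exceeds $128N$. By Markov's inequality, this happens by time $K_N$ with probability at most $CK_Ne^{-32N}$. A union bound in (B.1) completes the proof. ∎

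*Proof of Lemma 7.3.* (i) Under $\hat{\mathbb P}$, the density of $v$ is proportional to $\exp(-|v-u|^2/(2\delta)-X_+)$. By (7.3), the function $X_++\Lambda|v|^2/2$ is a maximum of two convex functions. The density is therefore strongly log-concave, with parameter $1/\delta-\Lambda\ge1/(2\delta)$.

A strongly log-concave law with parameter $m$ satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{\lambda^2/(2m)}$ for every $\lambda$-Lipschitz $f$. This is the Bakry–Émery criterion combined with Herbst's argument [2, Chapter 5], and it gives (i).

(ii) By Taylor's formula and (7.3),
$$
\delta N/16\le X-\beta z\le2\delta N\quad\text{on }\Omega.\tag{B.3}
$$
The event $\Omega\cap\{0\le z\le1\}$ has probability at least $1/4$, and on it $0<X\le C(1+\delta N)$. Hence
$$
\mathbb E\alpha(X)\ge\mathbb Ew(X)\ge e^{-C(1+\delta N)}.
$$

(iii) If $\delta N\le1$, then $p\ge\mathbb Ew(X)\ge c$.

Let $\delta N>1$. Since $\delta\le L^{-18}$, part (ii) and the bound on $\mathbb P(\Omega^c)$ give $\hat{\mathbb P}(\Omega^c)\to0$ and $\hat{\mathbb E}|\xi|^2\lesssim N$. Thus $\hat{\mathbb E}|\nabla U(v)|^2\lesssim N$. Taking $\varphi=\nabla U(u)$ in (7.6) and using the Cauchy–Schwarz inequality, we get
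$$
\hat{\mathbb E}[\beta z]\ge-C_1\sqrt p\,\delta N.
$$
If $C_1\sqrt p>1/32$, we are done. Otherwise $\beta z$ has mean at least $-\delta N/32$ under $\hat{\mathbb P}$. By (i), its variance is at most $2\beta^2\lesssim(\delta N)^2$. Cantelli's inequality gives $\hat{\mathbb P}(\beta z>-\delta N/16)\ge c$. By (B.3), $p\ge c-\hat{\mathbb P}(\Omega^c)\ge c/2$ for large $N$. ∎
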